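# Noise Absorption in Sinkhorn GANs with Latent Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often trained on data lying near, but not on, a low-dimensional surface. For GANs with a Sinkhorn loss and a learned latent distribution, Luise, Pontil and Ciliberto bound the effect of noise of size $\delta$ by a term of order $\delta$, which they liken to an irreducible error. We ask how large this error really is. For Gaussian noise around an analytic $k$-dimensional surface in $\mathbb R^d$ and generators in a fixed $C^s$ ball, we prove that it equals $\exp(-\delta^{-\kappa+o(1)})$, where $1/\kappa=\frac12+s\max\{1,(d-k)/k\}$. Joint learning is essential: if the latent distribution is fixed, even to the true one, the error is $\exp(-\log^{2+o(1)}(1/\delta))$. We also determine the exponent when the regularization $\varepsilon$ vanishes with the noise, and show that it reaches zero exactly at $\varepsilon=\delta^{2/s}$.

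## 1 Introduction

A Generative Adversarial Network (GAN) models a probability measure as the image of a latent distribution under a generator. Luise, Pontil and Ciliberto [1] proposed to learn both components by minimizing a Sinkhorn divergence, and proved a learning rate of $n^{-1/2}$. When the target is a low-dimensional pushforward perturbed by noise of size $\delta$, their bound becomes $O(n^{-1/2}+\delta)$ [1, Cor. 4]. Later analyses for other losses also contain terms polynomial in the noise level [2, 3, 4]. A linear term is known to be necessary when the goal is to recover the noiseless law under adversarial noise [2]. These upper bounds compare the estimator with the noiseless model. They do not consider that a generator might reproduce the noise, although it has too few latent dimensions to do so exactly.

This paper determines how well it can. The closest earlier work we know is that of Ehler, Gräf, Neumayer and Steidl [5], building on [6]. They approximate a fixed measure by measures on curves of growing length, with free or uniform weights, and obtain polynomial rates in kernel discrepancies from exact cubature rules. Wasserstein fitting under a Sobolev constraint is studied in [7]. We borrow the cubature viewpoint of [5]. Here, however, the generator class stays fixed, the target becomes singular, and the loss is a Sinkhorn divergence whose regularization may vanish.

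**Contributions.** We establish: $i)$ the stretched-exponential rate of the approximation error of the joint model, with its exact exponent in terms of dimensions, smoothness and regularization; $ii)$ the much slower rates obtained when either component is fixed to its true value; $iii)$ the resulting noise thresholds for the learning rate $n^{-1/2}$.

Sec. 2 sets up the problem and Sec. 3 explains the mechanism. Sec. 4 states the results and Sec. 5 discusses their scope. Complete proofs are in the supplementary material.

## 2 Background

**Sinkhorn divergence.** For probability measures on $\mathbb R^d$ with finite second moments and $\varepsilon>0$, let
$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),$$
$$\mathsf S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
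We take $\varepsilon=\varepsilon_0\delta^\gamma$, with $\varepsilon_0>0$ and $0\le\gamma<2$ fixed. The case $\gamma=0$ is that of constant regularization.

**Generators and latent distributions.** Fix integers $1\le k<d$ and $s\ge2$, and put
$$q=d-k,\qquad \vartheta=\max\{1,q/k\}.$$
As in [1, Sec. 5], the latent distribution ranges over all probability measures on a compact set, here $\mathcal Z=[-1,1]^k$. The generators form the ball
$$\mathcal T=\{T\in C^s(\mathcal Z,\mathbb R^d):\|T\|_s\le\tau\},$$
where $\|T\|_s$ is the largest uniform norm of a partial derivative of order at most $s$. We omit the normalization $T(0)=0$ used in [1].

**Noisy targets.** The target is $\rho=\mathcal N(0,\delta^2I_d)*T^*_\#\eta^*$. We assume throughout that:

- $T^*$ is real analytic near $\mathcal Z$, and is injective with injective differential on $\mathcal Z$;
- $\eta^*$ has a density on $\mathcal Z$ bounded between two positive constants;
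- $\tau>\max\{\|T^*\|_s,\|T^*\circ\mathsf s\|_s\}$, where $\mathsf s(z)=(\sin(\pi z_j/2))_{j\le k}$.

The last condition holds once $\tau$ exceeds $\|T^*\|_s$ by a factor depending on $k$ and $s$. We study the approximation errors of the joint model, of training the generator alone, and of training the latent distribution alone:
$$\mathcal A=\inf_{T\in\mathcal T,\ \eta\in\mathcal P(\mathcal Z)}\mathsf S_\varepsilon(T_\#\eta,\rho),\qquad \mathcal A_{\rm gen}=\inf_{T\in\mathcal T}\mathsf S_\varepsilon(T_\#\eta^*,\rho),\qquad \mathcal A_{\rm lat}=\inf_{\eta\in\mathcal P(\mathcal Z)}\mathsf S_\varepsilon(T^*_\#\eta,\rho).$$

We write $\ell=\log(1/\delta)$ and always take $\delta$ sufficiently small. Positive constants $c,C$ may depend on $k,d,s,\tau,T^*,\eta^*,\varepsilon_0,\gamma$, and $\asymp$ denotes equality up to such constants.

## 3 The Complexity of Modeling the Noise

In Wasserstein distance, the noise does cause an irreducible error of order $\delta$.

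**Proposition 1.** $\inf_{T\in\mathcal T,\,\eta\in\mathcal P(\mathcal Z)}W_1(T_\#\eta,\rho)\asymp\delta$.

*Proof.* The pair $(T^*,\eta^*)$ gives the upper bound. Balls of radius $r$ have $T^*_\#\eta^*$-mass at most $Cr^k$, so $\rho$ has density at most $C\delta^{-q}$. For $T\in\mathcal T$ and $r\le1$, the $r$-neighborhood of $T(\mathcal Z)$ has volume at most $Cr^q$. For $r=c\delta$ it therefore misses half the mass of $\rho$. ∎

The Sinkhorn divergence behaves differently because its potentials are analytic, so matching moments is enough. An oscillating generator can do this.

**Example 1** (A segment in the plane). Let $T^*(z)=(z,0)$ and $T(z)=(z,\sqrt2\,\delta\sin\omega z)$, with $\omega=c\delta^{-1/s}$. Then $\|T-T^*\|_s=\sqrt2\,c^s$. Over each period, the second coordinate of $T$ has the same mean and variance as the noise.

A heuristic count suggests how far this can go. Accuracy $e^{-N}$ requires resolving a tube of half-width $a$ around the surface, to precision $a/N$ across it and $1/\xi$ along it. To visit all the resulting cells, a $k$-dimensional surface must oscillate at frequency $\omega$. The relevant scales are
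$$a=\delta\sqrt N,\qquad \xi=\max\{N,\sqrt{N/\varepsilon}\},\qquad \omega=\xi N^{\vartheta-1}.\tag{1}$$
The cost in $C^s$ norm is
$$a\omega^s=\max\big\{\delta N^{s\vartheta+1/2},\ \delta\varepsilon^{-s/2}N^{s\vartheta+(1-s)/2}\big\}.\tag{2}$$
The next section shows that setting this cost to one gives the correct exponent.

## 4 Learning the Noise

**Theorem 2.** *Let*
$$\kappa=\min\left\{\frac{2}{2s\vartheta+1},\ \frac{(2-s\gamma)_+}{2s\vartheta+1-s}\right\}.$$
*Then*
$$\exp\big(-C\delta^{-\kappa}\ell^8\big)\ \le\ \mathcal A\ \le\ \exp\big(-c\,\delta^{-\kappa}\big).$$

Both bounds hold for every target satisfying our assumptions. There are three regimes: $i)$ for $\gamma\le2/(2s\vartheta+1)$, the exponent is the same as at constant regularization; $ii)$ beyond this point it decreases linearly in $\gamma$; $iii)$ for $\gamma\ge2/s$, stretched-exponential decay is impossible. The transition thus occurs when $\sqrt\varepsilon$ reaches the wavelength $\delta^{1/s}$ of Example 1, which is much larger than the noise level.

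*Sketch of the proof.* A change of variables from [8] reduces the problem to approximating a positive measure, in a Gaussian kernel norm, by positive measures on $T(\mathcal Z)$. For the upper bound, we wind a surface through the tube and choose the latent distribution as a positive cubature rule on it. For the lower bound, a covering argument shows that every $T\in\mathcal T$ leaves a hole in the tube, and a test function that is positive only in that hole detects it. See Appendices B and C. ∎

**Fixing one component.** Neither component comes close to this rate alone.

**Theorem 3.** *Let $\gamma=0$. Then*
$$e^{-C\ell\log\ell}\le\mathcal A_{\rm lat}\le C\delta,\qquad\qquad e^{-C\ell^2\log\ell}\le\mathcal A_{\rm gen}\le e^{-c\ell^2}.$$
*The lower bound on $\mathcal A_{\rm gen}$ also holds for $\inf_{T\in\mathcal T}\mathsf S_\varepsilon(T_\#\eta_0,\rho)$, for any fixed $\eta_0\in\mathcal P(\mathcal Z)$ with density bounded below, with $C$ depending also on $\eta_0$.*

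The obstruction for a fixed latent distribution lies in the Gaussian tails. Any point that a Lipschitz generator visits receives at least polynomially small mass nearby, whereas the tails call for far smaller masses. A learned latent distribution can supply them.

**Learning rates.** Let $\rho_n$ be the empirical measure of $n$ i.i.d. samples from $\rho$.

**Corollary 4.** *Let $\gamma=0$. Suppose the estimator $\hat\mu$ minimizes $\mathsf S_\varepsilon(\cdot,\rho_n)$ to within $n^{-1/2}$ over one of the three models, and let $\mathcal A_\bullet$ be the approximation error of that model. Then*
$$\mathcal A_\bullet\le\mathbb E\,\mathsf S_\varepsilon(\hat\mu,\rho)\le\mathcal A_\bullet+Cn^{-1/2}.$$
*In particular, for $b>0$:*

| Trained | Noise level $\delta_n$ | Risk is $O(n^{-1/2})$ if | Risk is $n^{-o(1)}$ if |
|---|---|---|---|
| $T$ only | $\exp(-(\log n)^b)$ | $b>1/2$ | $b<1/2$ |
| $T$ and $\eta$ | $(\log n)^{-b}$ | $b>s\vartheta+1/2$ | $b<s\vartheta+1/2$ |

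For comparison, the bound of [1] guarantees the rate $n^{-1/2}$ for $\delta_n=O(n^{-1/2})$.

## 5 Conclusions

With a full smoothness ball of generators, the error caused by Gaussian noise in a jointly trained Sinkhorn GAN is stretched-exponentially small, and we have identified its exponent. Learning the latent distribution helps even when the true one is known.

Our assumptions are stronger than those of [1, Cor. 4], which allows any sub-Gaussian noise and any subclass of generators containing $T^*$. Our constants also depend on the ambient dimension. The results concern global optimization and the distance to the noisy law. We leave open the exact logarithmic factors, other noise distributions, and unbounded latent spaces, including a fixed Gaussian latent distribution on $\mathbb R^k$.

## References

[1] G. Luise, M. Pontil, C. Ciliberto. Generalization properties of optimal transport GANs with latent distribution learning. arXiv:2007.14641.

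[2] N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. arXiv:2010.09237.

[3] J. Huang, Y. Jiao, Z. Li, S. Liu, Y. Wang, Y. Yang. An error analysis of generative adversarial networks for learning distributions. arXiv:2105.13010.

[4] B. Dahal, A. Havrilla, M. Chen, T. Zhao, W. Liao. On deep generative models for approximation and estimation of distributions on manifolds. arXiv:2302.13183.

[5] M. Ehler, M. Gräf, S. Neumayer, G. Steidl. Curve based approximation of measures on manifolds by discrepancy minimization. arXiv:1910.06124.

[6] N. Chauffert, P. Ciuciu, J. Kahn, P. Weiss. A projection method on measures sets. *Constr. Approx.*, 2017.

[7] F. Kobayashi, J. Hayase, Y.-H. Kim. Monge–Kantorovich fitting with Sobolev budgets. arXiv:2409.16541.

[8] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

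[9] S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

[10] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

[11] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS*, 1962.

[12] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.

[13] H. Mhaskar, F. Narcowich, J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.*, 2001.

[14] Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.

[15] K. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.*, 1990.

[16] V. Yudin. Covering a sphere and extremal properties of orthogonal polynomials. *Discrete Math. Appl.*, 1995.

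[17] P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 1984.

[18] A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.

[19] G. Mena, J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.

# Supplementary Material

- Appendix A collects technical results on the divergence and the target.
- Appendices B and C prove the upper and lower bounds of Theorem 2.
- Appendix D proves Theorem 3.
- Appendix E proves Corollary 4.

Vectors in $\mathbb R^k\times\mathbb R^q$ are written $y=(y',y'')$. We use that $\kappa\le2/5$ and $\kappa+\gamma<2$. For $N=t\delta^{-\kappa}$, formula (2) gives
$$a\omega^s\le Ct\quad\text{if }t\le1\text{ and }\gamma<2/s,\qquad\qquad a\omega^s\ge ct\quad\text{if }t\ge1.\tag{3}$$

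## A Technical Results

**Lemma A.1** (Stability; see [9]). *For measures with second moments bounded by a constant, uniformly in $\varepsilon$,*
$$|\mathrm{OT}_\varepsilon(\mu,\nu)-\mathrm{OT}_\varepsilon(\mu',\nu')|\le C\big(W_2(\mu,\mu')+W_2(\nu,\nu')\big).$$
*The same bound holds for $\mathsf S_\varepsilon$.*

*Proof.* Move the two coordinates of an optimal plan independently, using the conditional laws of $W_2$-optimal couplings. The KL term does not increase, by data processing. Cauchy–Schwarz bounds the change in the quadratic cost. ∎

In particular, $\mathcal A\le\mathcal A_{\rm lat}\le\mathsf S_\varepsilon(T^*_\#\eta^*,\rho)\le C\delta$.

**Roots.** Let $G(x,y)=e^{-|x-y|^2/\varepsilon}$, with reproducing kernel Hilbert space $\mathcal K$. For a finite signed measure $\alpha$, put $G\alpha=\int G(\cdot,y)\,d\alpha(y)$ and $\|\alpha\|_G=\|G\alpha\|_{\mathcal K}$. Then $|\int f\,d\alpha|\le\|f\|_{\mathcal K}\|\alpha\|_G$ and $\|G\alpha\|_\infty\le\|\alpha\|_G$.

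We use the following change of variables [8, 10]. A compactly supported probability measure $\mu$ has a symmetric self-transport potential $u_\mu$. We call $\alpha=e^{u_\mu/\varepsilon}\mu$ its *root*. The optimality conditions read
$$\mu=(G\alpha)\,\alpha,\qquad\|\alpha\|_G=1,\qquad\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)=-\varepsilon\int\log G\alpha\,d\mu.$$
Conversely, every compactly supported positive $\alpha$ of unit norm is the root of $(G\alpha)\alpha$. Since $G\alpha\le1$, we have $\alpha\ge\mu$.

**Lemma A.2.** *Let $\mu,\nu$ be supported in a fixed ball, with roots $\alpha,\beta$, and let $\zeta=\|\alpha-\beta\|_G$. Then*
$$\tfrac{\varepsilon}{2}\zeta^2\le\mathsf S_\varepsilon(\mu,\nu)\le C\varepsilon^{-d/4}\sqrt\zeta.$$

*Proof.* Let $Z=\iint G\,d\alpha\,d\beta=1-\zeta^2/2$. Inserting $(u_\mu,u_\nu)$ in the dual problem gives $\mathsf S_\varepsilon\ge\varepsilon(1-Z)$, as in [8].

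For the upper bound we may assume $\zeta\le1$. Every cube $I$ of diameter $\sqrt\varepsilon$ satisfies $\mu(I)\ge e^{-1}\alpha(I)^2$. By Cauchy–Schwarz, both roots therefore have mass at most $M=C\varepsilon^{-d/4}$.

The plan $G\cdot(\alpha\otimes\beta)/Z$ has marginals $\mu'=(G\beta)\alpha/Z$ and $\nu'=(G\alpha)\beta/Z$. These are within $CM\zeta$ of $\mu,\nu$ in total variation, hence within $C\sqrt{M\zeta}$ in $W_2$. With $h(t)=-t\log t$, evaluating this plan gives
$$\mathrm{OT}_\varepsilon(\mu',\nu')\le\varepsilon\log Z+\frac\varepsilon Z\Big(\int h(G\beta)\,d\alpha+\int h(G\alpha)\,d\beta\Big).$$
The two terms subtracted in $\mathsf S_\varepsilon(\mu,\nu)$ sum to $\varepsilon\int h(G\alpha)\,d\alpha+\varepsilon\int h(G\beta)\,d\beta$. Since $h$ is $\frac12$-Hölder on $[0,1]$, the difference is at most $CM\sqrt\zeta$. Lemma A.1 concludes the proof. ∎

**Tubular coordinates.** On a cube slightly larger than $\mathcal Z$, choose an analytic orthonormal frame $E(z)\in\mathbb R^{d\times q}$ of the normal space of $T^*$. To obtain one, take a continuous frame, approximate it by polynomials, project onto the normal space and orthonormalize. Put
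$$\Psi(z,v)=T^*(z)+E(z)v,\qquad U_a=[-1-a,1+a]^k\times[-a,a]^q.$$
For a small constant $r_0$, the map $\Psi$ is an analytic diffeomorphism near $U_{r_0}$. Let $\rho^a$ be $\rho$ conditioned on $\Psi(U_a)$. Fix a ball $\mathbb B$ containing $\Psi(U_{r_0})$ and the ranges of all $T\in\mathcal T$.

**Lemma A.3.** *Let $\delta\le a\le\min\{r_0,\sqrt\varepsilon\}$, and let $\beta$ be the root of $\rho^a$.*

1. $W_2(\rho,\rho^a)\le Ce^{-ca^2/\delta^2}$.
2. *In the coordinates $(z,v)\in U_a$, the density of $\rho^a$ is at most $C\delta^{-q}e^{-|v|^2/2\delta^2}$. It is at least $c\delta^{-q}e^{-|v|^2/2\delta^2}$ when $z\in\mathcal Z$.*
3. *On $\Psi(U_a)$ we have $c\delta^k\le G\beta\le1$ and $|\nabla\log G\beta|\le C\sqrt{\ell/\varepsilon}$. In particular, $\beta$ has mass at most $C\delta^{-k}$.*

*Proof.* For $\tilde z\in\mathcal Z$, orthogonality gives $|\langle E(z)v,T^*(z)-T^*(\tilde z)\rangle|\le C|v||z-\tilde z|^2$. For small $r_0$, it follows that
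$$|\Psi(z,v)-T^*(\tilde z)|^2-|v|^2\asymp|z-\tilde z|^2.$$
Integrating the Gaussian density against $\eta^*(d\tilde z)$ proves the bounds in 2 for $\rho$. They imply $\rho(\Psi(U_a))\ge c$, so they also hold for $\rho^a$.

The set $\Psi(U_a)$ contains the $ca$-neighborhood of $T^*(\mathcal Z)$, so its complement has $\rho$-mass at most $Ce^{-ca^2/\delta^2}$. Resampling on that event and using bounded fourth moments proves 1.

For $x\in\Psi(U_a)$, part 2 gives $\rho^a$-mass at least $c\delta^k$ within distance $C\sqrt\varepsilon$ of $x$. Hence $G\beta(x)\ge G\rho^a(x)\ge c\delta^k$. Finally, let $X$ have law $G(x,\cdot)\beta/G\beta(x)$. Then $|\nabla\log G\beta(x)|\le2\mathbb E|x-X|/\varepsilon$, and Jensen's inequality gives
$$\exp\big(\mathbb E|x-X|^2/\varepsilon\big)\le\beta(\mathbb R^d)/G\beta(x)\le C\delta^{-2k}.\qquad∎$$

**Polynomials.** Besides the classical Bernstein, Markov and Nikolskii inequalities, we use two published results.

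- **(F1)** [11] A function that is real analytic near a compact subset of $\mathbb R^d$ can be approximated on that set within $Ce^{-cm}$ by polynomials of degree $m$.
- **(F2)** [12] The part of a $k$-dimensional real algebraic subset of $\mathbb R^d$ lying in a ball can be covered by $Cr^{-k}$ balls of radius $r\le1$. The constant depends only on $d$, the degrees of the equations and the radius of the ball.

By (F1), there is a polynomial map $\Xi=(\Xi',\Xi'')$ with
$$\deg\Xi\le C\ell,\qquad|\Xi-\Psi^{-1}|\le\delta^3\ \text{ on }\Psi(U_{r_0}).\tag{A.1}$$
Fix $r_1>0$ such that every ball of radius $r_1$ centered in $\Psi(U_{r_0/2})$ lies in $\Psi(U_{r_0})$.

**Lemma A.4.** *If $P$ is a polynomial of degree at most $m$, with $m\ge1$, then*
$$\|P\,G(\cdot,x_0)\|_{\mathcal K}\le(Cm)^m\sup_{|x-x_0|\le r_1}|P(x)|.$$

*Proof.* Expanding $e^{2\langle x-x_0,y-x_0\rangle/\varepsilon}$ shows that $(x-x_0)^{\mathbf n}G(x,x_0)$ has squared norm $\mathbf n!(\varepsilon/2)^{|\mathbf n|}$. Expanding $P$ in Chebyshev polynomials on an inscribed cube bounds the absolute sum of its coefficients at $x_0$ by $C^m\sup|P|$. ∎

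## B The Upper Bound

For $D\in\mathbb N^d$, let $\Pi_D$ be the space of polynomials of degree at most $D_j$ in the $j$-th variable. Cosines of vectors are taken coordinatewise. The first lemma adapts the duality argument for positive cubature in [13].

**Lemma B.1** (Positive cubature). *There is $c_0=c_0(d)>0$ with the following property. Let $H\in\Pi_D$ be positive on $[-1,1]^d$ and let $\Lambda\ge1$. Suppose that:*

- *$0\le f\le\Lambda H$ on the cube, and $f\ge H$ on $I=\{y:1-|y_j|\ge c_0D_j^{-2}\text{ for all }j\}$;*
- *$\Theta\subset[0,\pi]^d$ is compact, and every $\theta\in[0,\pi]^d$ has some $\tilde\theta\in\Theta$ with $\max_jD_j|\theta_j-\tilde\theta_j|\le c_0/\Lambda$.*

*Then some finitely supported positive measure on $\cos\Theta$ agrees with $f(y)\,dy$ on $\Pi_D$.*

*Proof.* Evaluations at points of $\cos\Theta$ generate a closed cone in $\Pi_D^*$, because $\Theta$ is compact and $1\in\Pi_D$. By separation, it suffices to show $\int Pf\ge0$ whenever $P\in\Pi_D$ is nonnegative on $\cos\Theta$.

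Let $F(\theta)=(PH)(\cos\theta)\prod_j\sin\theta_j$ and $\|F\|=\int_{[0,\pi]^d}|F|$. The trigonometric polynomial $F$ has degree at most $3D_j$ in $\theta_j$ and is nonnegative on $\Theta$. Also, $|F|$ is even in each variable. Bound $F_-(\theta)\le|F(\tilde\theta)-F(\theta)|$ by the Taylor series at $\theta$, and apply the $L^1$ Bernstein inequality to each term. For small $c_0$ this gives
$$\int_{[0,\pi]^d}F_-\le2^d\big(e^{3dc_0/\Lambda}-1\big)\|F\|\le\frac{\|F\|}{4\Lambda}.$$
If $\cos\theta\notin I$, some $\theta_j$ is within $C\sqrt{c_0}/D_j$ of $\{0,\pi\}$. Since $\sup_{\theta_j}|F|\le CD_j\int|F|\,d\theta_j$, such $\theta$ contribute at most $\|F\|/4$ to $\|F\|$ for small $c_0$. Therefore
$$\int Pf\ \ge\int_{\{\cos\theta\in I\}}F_+-\Lambda\int F_-\ \ge\ \big(1-\tfrac14-\tfrac14-\tfrac14\big)\|F\|\ \ge\ 0.\qquad∎$$

**Lemma B.2** (Winding). *For $M\ge1$ there is a linear map $L:\mathbb R^k\to\mathbb R^q$ with $\|L\|\le CM^{\vartheta-1}$ that sends every translate of $[0,1]^k$ to a $1/M$-dense subset of $\mathbb R^q/\mathbb Z^q$, in the maximum norm.*

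*Proof.* By linearity it suffices to treat $[0,1]^k$. If $q\le k$, take a coordinate projection.

Otherwise let $p=q-k$ and choose an integer $b\ge2$ with $M\le b^k\le CM$. As $t=(t_0,\dots,t_{k-1})$ ranges over the grid $\Gamma=(b^{-p}\mathbb Z\cap[0,1))^k$, the number $x=\sum_ib^{-ip}t_i$ ranges over all numbers in $[0,1)$ with $kp$ digits in base $b$. Reading these digits in blocks of $k$ shows that the vectors $(b^{jk}x)_{0\le j<p}$ are $b^{-k}$-dense modulo $1$.

Set $L'_{ji}=b^{jk-ip}$ if $jk-ip<p$, and $L'_{ji}=0$ otherwise. The omitted terms are integers on $\Gamma$, so $L'\Gamma$ is $b^{-k}$-dense modulo $1$. Take $Lt=(b^pt,L't)$, which has norm at most $Cb^p\le CM^{\vartheta-1}$.

For $y\in[0,1)^k$, the points of $b^{-p}y+\Gamma$ lie in $[0,1]^k$. Modulo $1$, their images have first block $y$, and their second blocks form a translate of $L'\Gamma$. ∎

**Proof of the upper bound in Theorem 2.** If $\kappa=0$, use $\mathcal A\le C\delta$. Otherwise let $N=t\delta^{-\kappa}$, where the small constant $t$ is chosen last, and define $a,\xi,\omega$ by (1). No constant in Steps 1–3 depends on $t$. By (3) we may assume $a\omega^s\le1$. For small $\delta$ we have $\delta\le a\le\sqrt\varepsilon$ and $N\ge\ell^2$.

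Let $\beta$ be the root of $\rho^a$. Parametrize its support by $\Psi_a(y)=\Psi((1+a)y',ay'')$ for $y\in[-1,1]^d$, and let $f$ be its density in these coordinates.

*Step 1: the density is comparable to a polynomial.* Put $g(y')=1/G\beta(\Psi_a(y',0))$. Since $a\sqrt{\ell/\varepsilon}\le a\xi\le1$, Lemma A.3 shows that $1/G\beta(\Psi_a(y))\asymp g(y')$. Hence
$$f(y)\le CN^{q/2}g(y')e^{-N|y''|^2/2},$$
with a matching lower bound when $(1+a)y'\in\mathcal Z$.

We have $1\le g\le C\delta^{-k}$, and $g\circ\cos$ changes by a bounded factor over distances $\sqrt{\varepsilon/\ell}$. Convolve $g\circ\cos$ in each variable with the probability kernel proportional to
$$\big(\sin(\lceil\xi\rceil\theta/2)/\sin(\theta/2)\big)^{2p}.$$
This kernel has mass at most $C_p(N/\ell)^{1/2-p}$ outside $|\theta|\le\sqrt{\varepsilon/\ell}$, which is below $\delta^k$ for a large constant $p$. The convolution is even in each variable, so it defines a polynomial of degree $O(\xi)$ comparable to $g$.

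Each factor $e^{-Ny_j^2/2}$ is comparable on $[-1,1]$ to a Taylor polynomial of degree $O(N)$. Multiplying and rescaling, we obtain a positive polynomial $H$ and a constant $\Lambda$ such that $f\le\Lambda H$ everywhere and $f\ge H$ when $(1+a)y'\in\mathcal Z$. For a large constant $K$ we have $H\in\Pi_D$, where $D_j=\lceil K\xi\rceil$ for $j\le k$ and $D_j=\lceil KN\rceil$ for $j>k$.

*Step 2: the kernel is close to $\Pi_D$.* Let $r=cN/\xi=c\min\{1,\sqrt{N\varepsilon}\}$. Consider complex $\theta$ with $|\mathrm{Im}\,\theta_j|\le r$ for $j\le k$ and $|\mathrm{Im}\,\theta_j|\le1$ for $j>k$. There $\Psi_a(\cos\theta)$ is holomorphic, with imaginary part at most $C(r+a)\le C\sqrt{N\varepsilon}$. Thus $|G(\Psi_a(\cos\theta),x)|\le e^{CN}$ for every real $x$.

Shifting contours in the Fourier coefficients shows that $G(\Psi_a(\cdot),x)$ is uniformly within $Cr^{-k}e^{CN-cKN}$ of $\Pi_D$. Fix $K$ so that this is at most $e^{-N}$.

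*Step 3: the generator.* Take $L$ from Lemma B.2 with $M=K'N$, and define
$$T(z)=\Psi_a\big(\cos\theta,\ \cos(2\pi L(K'\xi\theta))\big),\qquad\theta=\tfrac\pi2(\mathbf 1-z)\in[0,\pi]^k.$$
As $\theta$ ranges over any cube of side $1/(K'\xi)$, the second angle is $2\pi/(K'N)$-dense modulo $2\pi$. So for a large constant $K'$, the set $\Theta=\arccos\Psi_a^{-1}(T(\mathcal Z))$ satisfies the second hypothesis of Lemma B.1.

Since $\cos\theta=\mathsf s(z)$, the chain rule and (3) give
$$\|T-T^*\circ\mathsf s\|_s\le Ca\omega^s\le Ct.$$
Since $s\ge2$, we also have $aD_j^2\le Ca\omega^s\le Ct$. Choose $t$ so small that $T\in\mathcal T$ and $aD_j^2\le c_0$. Then $y\in I$ implies $(1+a)y'\in\mathcal Z$, so the first hypothesis holds too.

*Step 4: the latent distribution.* Lemma B.1 gives a finitely supported positive measure $\alpha_0$ on $T(\mathcal Z)$ that agrees with $\beta$ on $\Pi_D\circ\Psi_a^{-1}$. In particular, the two have the same mass, which is at most $C\delta^{-k}$. By Step 2,
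$$\|\alpha_0-\beta\|_G^2\le C\delta^{-2k}e^{-N}.$$
Normalizing to $\alpha=\alpha_0/\|\alpha_0\|_G$ at most doubles the distance to $\beta$. The probability measure $(G\alpha)\alpha$ is supported on $T(\mathcal Z)$, so it equals $T_\#\eta$ for some $\eta$. Lemmas A.1–A.3 give
$$\mathsf S_\varepsilon(T_\#\eta,\rho)\le\delta^{-C}e^{-N/4}+Ce^{-cN}\le\exp(-c\delta^{-\kappa}).\qquad∎$$

## C The Lower Bound

Now let $N=\ell\delta^{-\kappa}$, with $a,\xi,\omega$ as in (1). By (3), $a\omega^s\to\infty$. The first lemma follows Yomdin's method [14] of replacing a smooth map locally by its Taylor polynomial.

**Lemma C.1** (Every generator leaves a hole). *Let $V=[-\frac12,\frac12]^k\times[-a,a]^q$. For every $T\in\mathcal T$ there is $(z_0,v_0)\in V$ such that, in the coordinates*
$$y=\big(\xi(z-z_0),\ N(v-v_0)/a\big),\tag{C.1}$$
*the ball $\{|y|<2\}$ lies in $V$ and its image under $\Psi$ misses $T(\mathcal Z)$.*

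*Proof.* Divide $V$ into equal cells, using $\lfloor\xi/4\rfloor$ parts in each $z$-direction and $J\le N/2$ parts in each $v$-direction. It suffices to find a cell whose image misses $T(\mathcal Z)$.

Divide $\mathcal Z$ into at most $Ca^{-k/s}$ cubes of side at most $a^{1/s}$. If the image of one of them meets $\Psi(V)$, that image lies in $\Psi(U_{r_0})$. Parametrize the cube by $u\in[0,1]^k$ and write $\Psi^{-1}\circ T=(z(u),a\,w(u))$. Then $z$ is $Ca^{1/s}$-Lipschitz, and the derivatives of $w$ of order $s$ are bounded by $C$. If $P$ is the Taylor polynomial of $w$ of degree $s-1$, then $w-P$ is bounded by $C$ and is $C$-Lipschitz.

The points $(u,P(u))$ with $|w(u)|_\infty\le1$ therefore lie in a bounded part of the graph of $P$. By (F2), the corresponding values of $u$ split into $Cr^{-k}$ sets, on each of which $w$ varies by at most $Cr$ and $z$ by at most $Cra^{1/s}$. For $1/r=\max\{J,\xi a^{1/s}\}$, each set reaches at most $C$ cells. Summing over cubes, the fraction of cells reached is at most
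$$\frac{Ca^{-k/s}r^{-k}}{\xi^kJ^q}=C\max\big\{J^{k-q}(\xi a^{1/s})^{-k},\ J^{-q}\big\}.$$
If $q\le k$, then $\xi=\omega$, and a large constant $J$ makes this smaller than one for small $\delta$. If $q>k$, take $J=\lfloor N/2\rfloor$. The fraction is then at most $C\max\{(a\omega^s)^{-k/s},N^{-q}\}$, which tends to zero. ∎

We next construct a fast decreasing polynomial, in the spirit of [15].

**Lemma C.2.** *Fix $K,C_1,c_1>0$. For small $\delta$ there is a polynomial $Q$ on $\mathbb R^d$ of degree at most $m=O(N\ell^5)$ such that $|Q(Y)|\le(1+|Y|)^m$ everywhere, $Q\ge\frac12$ on $|Y|\le2\delta$, and*
$$Q(Y)^2\,e^{C_1|Y|-c_1|Y|^2/N}\le\delta^{K/4}\qquad\text{for }|Y|\ge\tfrac12.$$

*Proof.* For odd $j$, define the even polynomial $\chi_j$ by $\chi_j(\sin\phi)=\sin(j\phi)/(j\sin\phi)$. It satisfies $\chi_j(0)=1$, $|\chi_j(t)|\le\min\{1,1/(j|t|)\}$ on $[-1,1]$, and $|\chi_j(t)|\le(2|t|)^j$ elsewhere.

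Let $R=N\ell^3$. For each $r\in\{\frac12,1,2,4,\dots\}$ with $r\le R$, choose an odd $j_r\in[3R/r,5R/r]$. Set
$$Q(Y)=\prod_r\chi_{j_r}(|Y|/R)^{\lceil K\ell r\rceil},\qquad m=\sum_rj_r\lceil K\ell r\rceil\le CK\ell^2R.$$
On $|Y|\le R$ we have $|Q|\le1$, so Bernstein's inequality gives $Q\ge1-CK\ell^2\delta$ on $|Y|\le2\delta$. For $\frac12\le|Y|\le R$, the factor with $r\le|Y|<2r$ gives $Q^2\le e^{-K\ell|Y|}$. For $|Y|\ge R$, we have $|Q|\le(2|Y|/R)^m\le e^{CK\ell^2|Y|}$, whereas $|Y|^2/N\ge\ell^3|Y|$. All the claims follow. ∎

**Proof of the lower bound in Theorem 2.** Let $\bar a=a\ell^4$. Since $\kappa+\gamma<2$, Lemma A.3 applies to $\bar a$, and $W_2(\rho,\rho^{\bar a})\le Ce^{-cN\ell^8}$. Fix $T\in\mathcal T$ and $\eta\in\mathcal P(\mathcal Z)$, and let $\alpha,\beta$ be the roots of $T_\#\eta$ and $\rho^{\bar a}$.

Take $(z_0,v_0)$ from Lemma C.1 and put $x_0=\Psi(z_0,v_0)$. Define the polynomial map $Y(x)$ by substituting $\Xi(x)$ for $(z,v)$ in (C.1). By (A.1), $|Y-y|\le\delta$ on $\Psi(U_{r_0})$. As in covering-radius bounds for designs [16], we multiply a square by a factor that changes sign:
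$$f(x)=\Big(1-|Y(x)|^2-\frac{|x-x_0|^2}{r_1^2}\Big)\,Q(Y(x))^2\,G(x,x_0).$$
Here $Q$ comes from Lemma C.2, with constants specified below. If $f(x)>0$, then $x\in\Psi(U_{r_0})$ and $|y|<2$. Hence $\int f\,d\alpha\le0$.

To estimate $\int f\,d\beta$, note that
$$\frac{|v|^2}{2\delta^2}=\frac{|v_0|^2}{2\delta^2}+\langle v_0/a,y''\rangle+\frac{|y''|^2}{2N},\qquad G(x,x_0)\le e^{-c|y'|^2/(\varepsilon\xi^2)}.$$
Either $\varepsilon\xi^2=N$, or $\xi=N$. In the second case $|y'|\le CN$ on the support of $\beta$, so $|y'|^2/N\le C|y'|$ there. Let $w_0=e^{-|v_0|^2/2\delta^2}\ge e^{-qN/2}$. In both cases, Lemma A.3 shows that the density of $G(\cdot,x_0)\beta$ in the coordinates $y$ is

- at most $\delta^{-C}w_0\,e^{C_1|Y|-c_1|Y|^2/N}$ everywhere;
- at least $\delta^Cw_0$ on $|y|\le\delta$.

In these coordinates the support has volume at most $\delta^{-C}$. The first factor of $f$ is at least $\frac12$ for $|y|\le\delta$, nonnegative for $|y|\le\frac34$, and at least $-\delta^{-C}$ on the whole support. Therefore
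$$\int f\,d\beta\ge w_0\big(\delta^{C_2}-\delta^{K/4-C_2}\big),$$
with $C_2$ independent of $K$. Taking $K>8C_2$ and using $N\ge\ell$ gives $\int f\,d\beta\ge e^{-CN}$.

The polynomial part of $f$ has degree $O(N\ell^6)$ and is bounded by $e^{CN\ell^6}$ on $|x-x_0|\le r_1$. Lemma A.4 gives $\|f\|_{\mathcal K}\le e^{CN\ell^7}$, so $\|\alpha-\beta\|_G\ge e^{-CN\ell^7}$. By Lemmas A.1 and A.2,
$$\mathsf S_\varepsilon(T_\#\eta,\rho)\ge\tfrac\varepsilon2e^{-CN\ell^7}-Ce^{-cN\ell^8}\ge\exp(-C\delta^{-\kappa}\ell^8),$$
uniformly in $T$ and $\eta$. ∎

## D Fixing One Component

Here $\varepsilon$ is constant. Let $a=\sqrt\delta$, so that $W_2(\rho,\rho^a)\le Ce^{-c/\delta}$. By Lemma A.1, replacing $\rho$ with $\rho^a$ does not affect any bound in Theorem 3. The bound $\mathcal A_{\rm lat}\le C\delta$ was noted after Lemma A.1.

### D.1 Lower bounds

Let $\mu$ be supported in $\mathbb B$, and let $\alpha,\beta$ be the roots of $\mu,\rho^a$. Let $Y$ be the last coordinate of $\Xi/\delta$. For even $p$ with $2\le p\le\ell^2$, put $f_p=Y^p\,G(\cdot,T^*(0))$. The functions $G$, $G\alpha$ and $G\beta$ are bounded above and below on $\mathbb B$. Together with (A.1) and Lemmas A.3 and A.4, this gives
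$$\int f_p\,d\alpha\asymp\int Y^p\,d\mu,\qquad\Big(\int f_p\,d\beta\Big)^{1/p}\asymp\sqrt p,\qquad\|f_p\|_{\mathcal K}\le e^{Cp\ell\log\ell},\tag{D.1}$$
with constants independent of $p$.

**Fixed generator.** On $T^*(\mathcal Z)$ we have $|Y|\le\delta^2$. For $\mu=T^*_\#\eta$, it follows that $\int f_2\,d(\beta-\alpha)\ge c$. Lemma A.2 yields $\mathcal A_{\rm lat}\ge e^{-C\ell\log\ell}$.

**Fixed latent distribution.** Let $\mu=T_\#\eta_0$ and $g=Y\circ T$. The coefficient bound in the proof of Lemma A.4 shows that $g$ is $\delta^{-C}$-Lipschitz. So $|g|\ge\|g\|_\infty-1$ on a set of $\eta_0$-measure at least $\delta^C$. For $p\ge\ell$, this implies
$$\|g\|_\infty\le1+C\|g\|_{L^p(\eta_0)}.$$
Take an even $p_1\in[\ell,\ell+2]$ and let $p_2=Bp_1$, with $B$ a large integer constant. Suppose $|\int f_p\,d(\alpha-\beta)|\le1$ for both $p=p_1$ and $p=p_2$. Then (D.1) gives
$$c\sqrt{B\ell}\le\|g\|_{L^{p_2}(\eta_0)}\le\|g\|_\infty\le1+C\|g\|_{L^{p_1}(\eta_0)}\le C\sqrt\ell,$$
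with $c,C$ independent of $B$. This is impossible for large $B$. Hence $\|\alpha-\beta\|_G\ge e^{-C\ell^2\log\ell}$, and Lemma A.2 gives the claim. ∎

### D.2 The upper bound for a fixed latent distribution

We correct an approximate moment match to an exact one, an idea familiar from the construction of designs [17]. Write $\mathcal N=\mathcal N(0,I_d)$.

**Lemma D.1.** *For large $m$ there is a smooth $u:\mathcal Z\to\mathbb R^d$ with $|u|\le C\sqrt m$ and $\|u\|_s\le e^{Cm}$ such that*
$$\int P(z,u(z))\,d\eta^*(z)=\int P\,d(\eta^*\otimes\mathcal N)$$
*for every polynomial $P(z,w)$ of degree at most $m^2$ in $z$ and at most $m$ in $w$.*

*Proof.* Let $(p_i)$ be an $L^2(\eta^*)$-orthonormal basis of the polynomials of degree at most $m^2$, and let $H_{\mathbf n}$ be the normalized Hermite polynomials. Collect the products $p_i(z)H_{\mathbf n}(w)$ with $1\le|\mathbf n|\le m$ into a vector $\phi$. We need $\int\phi(z,u(z))\,d\eta^*=0$. Under $\eta^*\otimes\mathcal N$,
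$$\mathbb E\phi=0,\qquad\mathbb E\,\nabla_w\phi\,\nabla_w\phi^\top=\mathrm{diag}(|\mathbf n|)\succeq I.\tag{D.2}$$
We have $|H_{\mathbf n}(w)|\le(|w|+\sqrt m)^{|\mathbf n|}/\sqrt{\mathbf n!}$. With the Markov and Nikolskii inequalities for the $p_i$, this bounds $\phi$ and its derivatives up to order $s+1$ by $C^m(1+|w|/\sqrt m)^m$.

Let $I=[-B\sqrt m,B\sqrt m]^d$ and $\zeta=e^{-B^2m/4}$. On the unit neighborhood of $I$, the preceding bound is at most $\Lambda=(CB)^m$. Fix the constant $B$ so large that $\zeta\le\Lambda^{-7}$. Let $\mathcal N_I$ be $\mathcal N$ conditioned on $I$. By Cauchy–Schwarz, replacing $\mathcal N$ with $\mathcal N_I$ changes (D.2) by at most $C\Lambda^2\zeta$.

Partition $\mathcal Z$ and $I$ into at most $\zeta^{-C}$ cubes of side at most $\zeta$. Cut each cube of $\mathcal Z$ into slabs whose $\eta^*$-proportions are the $\mathcal N_I$-masses of the cubes of $I$, and send each slab to the corresponding center. Extend this step function by zero and mollify it at scale $\zeta^{C'}$. For large $C'$, it changes only on a set of $\eta^*$-measure at most $\zeta^2$. We obtain $u_0:\mathcal Z\to I$ with $\|u_0\|_s\le\zeta^{-C}$ and
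$$W_1\big((\mathrm{id},u_0)_\#\eta^*,\ \eta^*\otimes\mathcal N_I\big)\le C\zeta.$$

Now set $u_b=u_0+\nabla_w\phi(z,u_0)^\top b$ and $\Phi(b)=\int\phi(z,u_b(z))\,d\eta^*$. By the preceding estimates,
$$|\Phi(0)|\le C\Lambda^{-5},\qquad\|D\Phi(0)^{-1}\|\le2,\qquad\|D^2\Phi(b)\|\le\Lambda^3\ \text{ for }|b|\le\Lambda^{-1}.$$
So $b\mapsto b-D\Phi(0)^{-1}\Phi(b)$ is a contraction of the ball $|b|\le\Lambda^{-4}$ into itself. At its fixed point $\Phi(b)=0$, and $u=u_b$ satisfies the stated bounds by the chain rule. ∎

For $\lambda\in\mathcal P(\mathbb B)$, define
$$\psi_\lambda(x)=\varepsilon\log\int e^{2\langle x,y\rangle/\varepsilon}\,d\lambda(y).\tag{D.3}$$
When $|\mathrm{Im}\,x|\le c$, the integrand has argument in $[-\pi/3,\pi/3]$. Thus $\psi_\lambda$ is holomorphic there, with $|\nabla\psi_\lambda|\le C$ and $\psi_\lambda(0)=0$, uniformly in $\lambda$.

**Proof of the upper bound on $\mathcal A_{\rm gen}$.** Apply Lemma D.1 with $m=\lfloor c\ell\rfloor$. For small $c$, the generator $T=T^*+\delta u$ lies in $\mathcal T$. Let $\mu=T_\#\eta^*$, and let $(f,g)$ be the optimal potentials for $(\mu,\rho^a)$, extended to $\mathbb R^d$ by the Sinkhorn equations. Inserting this pair in the duals of both self-transport problems gives
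$$2\,\mathsf S_\varepsilon(\mu,\rho^a)\le\int(f-g)\,d(\mu-\rho^a).$$
Up to an additive constant, $f-g$ is a difference $F$ of two functions of the form (D.3). Since $F$ is $C$-Lipschitz, replacing $\rho^a$ by $\rho$ in this integral costs at most $Ce^{-c/\delta}$.

By Cauchy's estimates, for all $z\in\mathcal Z$ and $x\in\mathbb R^d$,
$$\Big|F(T^*(z)+x)-\sum_{|\mathbf n|\le m}F_{\mathbf n}(z)x^{\mathbf n}\Big|\le(C|x|)^{m+1}.$$
The Taylor coefficients $F_{\mathbf n}$ are holomorphic and bounded by $C^{|\mathbf n|+1}$ on a fixed complex neighborhood of $\mathcal Z$. Their Chebyshev truncations of degree $m^2$ therefore have error at most $C^{|\mathbf n|+1}e^{-cm^2}$. Put $x=\delta w$ and apply Lemma D.1 to the resulting polynomial. This gives
$$\Big|\int F\,d(\mu-\rho)\Big|\le Ce^{-cm^2}+(C\delta\sqrt m)^{m+1}\le e^{-c\ell^2}.\qquad∎$$

## E Learning Rates

**Proof of Corollary 4.** The lower bound holds by definition. The upper bound is a uniform deviation argument of the kind used in [1, 18, 19].

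For $\mu\in\mathcal P(\mathbb B)$, every second potential in the semi-dual problem for $\mathrm{OT}_\varepsilon(\mu,\cdot)$ has the form $|x|^2-\psi_\lambda(x)$, up to an additive constant. Hence $\mathsf S_\varepsilon(\mu,\rho_n)-\mathsf S_\varepsilon(\mu,\rho)$ differs from a quantity independent of $\mu$ by at most
$$\Delta_n=\sup_{\lambda\in\mathcal P(\mathbb B)}\Big|\int\psi_\lambda\,d(\rho_n-\rho)\Big|.$$
It follows that $\mathsf S_\varepsilon(\hat\mu,\rho)\le\mathcal A_\bullet+2\Delta_n+n^{-1/2}$.

The functions $(1+|x|^2)^{-d}\psi_\lambda(x)$ form a bounded subset of the Sobolev space $H^d(\mathbb R^d)$, which has a bounded reproducing kernel. The variance formula for averages in a Hilbert space then gives
$$\mathbb E\Delta_n^2\le\frac Cn\int(1+|x|^2)^{2d}\,d\rho\le\frac Cn,$$
uniformly in $\delta\le1$. The table follows by substituting $\delta_n$ into Theorems 2 and 3. ∎
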